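# How Much Weakly Hard Real-Time Constraints Can Gain for Global Stability of Nonlinear Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the sampling period of a globally stable nonlinear loop can grow when dropouts are described by a weakly hard real-time (WHRT) constraint rather than by their maximum consecutive number. Hertneck, Linsenmayer and Allgöwer certified a factor of 1.56 in an example. For plants with one state, we show that the supremum of this gain under the constraint "any $n$ in $m$" is $(m-n+1)/\lfloor m/n\rfloor$. With two states it is infinite for $2\le n<m$. In fact, whenever a constraint $\eta'$ admits a sequence that $\eta$ forbids, a planar bilinear plant has an open set of homogeneous polynomial feedbacks that are globally stabilizing under $\eta$ at every sampling period and under $\eta'$ at none. For any finite family of constraints, we characterize the sets of globally stabilizing periods that can occur. We also construct a smooth stable loop for which no single function decreases along all walks of a given cost in the constraint graph, whatever that cost. For the example above, the certified period is raised from 0.195 to 0.72, and the loop is shown to be unstable at 0.91.

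**Keywords:** sampled-data systems, weakly hard constraints, non-monotonic Lyapunov functions, fundamental limitations

## 1. Introduction

A controller that shares a network or a processor occasionally fails to deliver its input. The simplest analysis bounds the number $w$ of consecutive failures and divides an admissible sampling interval by $w+1$. Such an interval is provided, e.g., by the emulation technique of Nešić et al. (2009). This analysis rests on the idea that faster sampling makes up for dropouts.

Weakly hard real-time (WHRT) constraints (Bernat et al., 2001) carry more information, since they restrict the failures in every window of a given length. For linear systems they are exploited in Blind and Allgöwer (2015), Linsenmayer and Allgöwer (2017) and Gaukler et al. (2019). Vreman et al. (2021) use the partial order between constraints to transfer stability from one constraint to another. Safety of nonlinear WHRT systems is studied in Huang et al. (2020).

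The closest work is Hertneck et al. (2020), continued in Hertneck et al. (2021). There, the growth of a Lyapunov function is bounded for each possible time between two inputs, and the bounds are multiplied along walks in a graph. The resulting condition gives stability under one constraint and all harder ones. In an example, it admits a period 1.56 times larger than the maximum number of dropouts approach. The condition is only sufficient. It leaves open how large this factor can be, and how much of it the method can detect.

Two related phenomena are well known. A linear loop can be stable at two sampling periods and unstable when they alternate (cf. Hetel et al., 2017), but for an emulated stabilizing state feedback this disappears under fast sampling. A nonlinear loop can lose global stability at every sampling period, which is why general emulation results are semiglobal (cf. Nešić and Teel, 2001), but this happens without any dropouts. We know of no earlier result that separates two WHRT constraints at all sampling periods.

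In this paper, we show that the order between constraints cannot be traded against the sampling period. For instance, one planar polynomial loop is globally stable at every period under three losses in any twenty transmissions, and at no period under four losses in any million. We then characterize which sets of stabilizing periods can occur for finitely many constraints, and show that the walk-based Lyapunov method is incomplete. Plants with a single state behave differently, and we find their largest possible gain.

Section 2 fixes the setup and recalls the existing condition. Section 3 introduces the plant behind our constructions, and Section 4 states the main results. Section 5 returns to the example of Hertneck et al. (2020), and Section 6 concludes. All proofs are in the appendices.

**Notation.** $\mathbb N$ is the set of positive integers, and $\mathbb N_0=\mathbb N\cup\{0\}$. We identify $\mathbb R^2$ with $\mathbb C$ and write $|\cdot|$ for the Euclidean norm. Smooth means $C^\infty$. A word is a finite sequence of positive integers, and $1^k$ is the word of $k$ ones. Sequence spaces carry the product topology. A $G_\delta$ set is a countable intersection of open sets.

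## 2. Setup

### 2.1 Control System

A *loop* consists of continuously differentiable maps $f_p$ and $\kappa$, both vanishing at the origin, such that $\dot x=f_p(x,\kappa(x))$ is globally asymptotically stable on $\mathbb R^{n_x}$. It is sampled with period $h>0$. Inputs arrive at times $0=\tau_0<\tau_1<\dots$ in $h\mathbb N_0$ and are held in between:

$$\dot x(t)=f_p\big(x(t),\kappa(x_z)\big),\qquad x_z:=x(\tau_z),\qquad \tau_z\le t<\tau_{z+1}. \tag{1}$$

The integers $l_z=(\tau_{z+1}-\tau_z)/h$ form the *gap sequence* $\ell$. Let $F_T(x)$ be the state reached from $x$ when $\kappa(x)$ is held for time $T$. Then $x_{z+1}=F_{l_zh}(x_z)$.

### 2.2 Weakly Hard Real-Time Constraints

Let $1\le n\le m$. The constraint $\binom nm$ demands at least $n$ successes in every window of $m$ transmissions. The constraint $\left\langle{n\atop m}\right\rangle$ demands $n$ consecutive successes in every such window. The third type in Hertneck et al. (2020), which excludes $n$ consecutive losses, coincides with $\binom1n$.

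We regard transmissions before time zero as successful and impose the constraint on all windows. This changes nothing for $\binom nm$. For $\left\langle{n\atop m}\right\rangle$ it removes some patterns that could occur only at start-up.

Let $X_\eta$ be the set of gap sequences allowed by a constraint $\eta$. A word is *admissible* if it is a prefix of an element of $X_\eta$, and *forbidden* otherwise. Considering the windows that start just after a success gives

$$\ell\in X_{\binom nm}\iff l_z+\dots+l_{z+n-1}\le m\quad\text{for all }z. \tag{2}$$

Let $w+1$ be the largest gap that occurs in $X_\eta$, and let $q$ be the largest integer with $(q,q,\dots)\in X_\eta$. For $\binom nm$ we have $w=m-n$ and $q=\lfloor m/n\rfloor$. For $\left\langle{n\atop m}\right\rangle$ with $n\ge2$ we have $q=1$. The maximum number of dropouts approach replaces $\eta$ by

$$\bar\eta:=\binom1{w+1}.$$

**Definition 1.** For $j\in\mathbb N$, we write $j\eta'\preceq\eta$ if $j\ell\in X_\eta$ for all $\ell\in X_{\eta'}$. For $j=1$, this is the relation "$\eta'$ is harder than $\eta$" of Bernat et al. (2001).

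**Definition 2.** The *stability set* $S_\eta$ of a loop consists of all $h>0$ for which there is $\beta\in\mathcal{KL}$ such that every solution of (1) with $\ell\in X_\eta$ exists and satisfies $|x(t)|\le\beta(|x_0|,t)$ for all $t\ge0$. We set

$$h^*(\eta):=\sup\{\bar h\ge0:(0,\bar h)\subseteq S_\eta\}.$$

This global property is the one that the proof in Hertneck et al. (2020) establishes. We will use the following facts about gap sequences.

**Lemma 3.** Let $\eta$ have window length $m$.

(a) $X_\eta$ is compact and shift invariant. It contains every infinite concatenation of admissible words in which each word is followed by at least $m$ ones.

(b) If a periodic sequence $b$ contains a forbidden word and an entry 1, then no real multiple of a shift of $b$ lies in $X_\eta$.

(c) Among any $m$ consecutive entries of $\ell\in X_\eta$, one is at most $q$.

*Proof.* Given in Appendix A.

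### 2.3 Non-Monotonic Lyapunov Functions

Put $e=x_z-x$ and $f(x,e)=f_p(x,\kappa(x+e))$. The existing condition uses the following hypothesis.

**Assumption 4.** There are locally Lipschitz functions $V$ and $W$, each bounded above and below by $\mathcal K_\infty$ functions of the norm, a continuous $H\ge0$, and constants $L,\gamma>0$ and $\epsilon\in\mathbb R$ such that, wherever the derivatives exist,

$$-\langle\nabla W^2(e),f(x,e)\rangle\le2W(e)\big(LW(e)+H(x)\big), \tag{3}$$

$$\langle\nabla V(x),f(x,e)\rangle\le-\epsilon V(x)-H^2(x)+\gamma^2W^2(e). \tag{4}$$

Assumption 4 holds with $\epsilon>0$ whenever, for some $M,\alpha>0$,

$$|f(x,0)|\le M|x|,\qquad|f(x,e)-f(x,0)|\le M|e|,\qquad\langle x,f(x,0)\rangle\le-\alpha|x|^2. \tag{5}$$

Indeed, Young's inequality allows $W=|e|$, $H=M|x|$, $L=M$, $V=2M^2|x|^2/\alpha$, $\epsilon=\alpha/2$ and $\gamma^2=2M^4/\alpha^2$.

Fix $c_{\rm walk}\in\mathbb N$. A *block* is an admissible word whose sum first reaches or exceeds $c_{\rm walk}$ at its last entry. Whichever WHRT graph is used, every block labels one of the walks tested in Hertneck et al. (2020).

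**Definition 5.** A *walk certificate* for $(h,\eta)$ consists of $c_{\rm walk}$ and a function $V$ such that $V(x_N)<V(x_0)$ for every block $(l_0,\dots,l_{N-1})$ and every $x_0\ne0$. A *rate certificate* consists of $c_{\rm walk}$, a positive definite $V$ and numbers $\rho_1,\dots,\rho_{w+1}>0$ such that $V\circ F_{lh}\le\rho_lV$ and $\rho_{l_0}\cdots\rho_{l_{N-1}}<1$ for every block.

The theorem of Hertneck et al. (2020, Section 4.2) supplies a rate certificate. For $l=1,\dots,w+1$, it requires Assumption 4 with a common $V$ and parameters $(\gamma_l,L_l,\epsilon_l)$, and a number $\Lambda_l>0$ with

$$lh<T_{\max}(\gamma_l,\Lambda_l),\qquad T_{\max}(\gamma,\Lambda)=\int_0^\infty\frac{d\phi}{2\Lambda\phi+\gamma(1+\phi^2)}. \tag{6}$$

It is shown there that $V\circ F_T\le\exp\big(T\max\{-\epsilon_l,2(L_l-\Lambda_l)\}\big)V$ for $T\le lh$. The factor at $T=lh$ serves as $\rho_l$.

Since some block consists only of entries $q$, the theorem needs $\rho_q<1$. Then $V$ contracts over every interval of length at most $qh$. Every period certified by that theorem therefore satisfies

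$$h\le\frac{w+1}{q}\,h^*(\bar\eta). \tag{7}$$

Our own stability proofs let the number of steps until a decrease depend on the state.

**Lemma 6.** Suppose that all solutions with period $h$ and $\ell\in X_\eta$ exist for all $t\ge0$.

(a) We have $h\in S_\eta$ if and only if, for all $r,R>0$, there is $N$ such that $|x_z|\le r$ whenever $|x_0|\le R$, $\ell\in X_\eta$ and $z\ge N$.

(b) Suppose that $|F_{lh}(x)|\le|x|$ for $l\le w+1$ and all $x$ near the origin. Suppose also that for every $x_0\ne0$ and $\ell\in X_\eta$ there is $N$ with $|x_N|<|x_0|$. Then $h\in S_\eta$.

*Proof.* Given in Appendix A.

### 2.4 Problem Statement

We ask how large the true gain $h^*(\eta)/h^*(\bar\eta)$ can be, and more generally which relations between the sets $S_\eta$ hold for all loops. We also ask whether the certificates of Definition 5 can always detect stability.

## 3. Construction of the Controller

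All our planar examples use the bilinear plant

$$\dot x=\lambda\big((d+u_1)x-u_2\big),\qquad\lambda=-1+i, \tag{8}$$

with state $x\in\mathbb C$, inputs $u_1\in\mathbb R$ and $u_2\in\mathbb C$, and a constant $d\ge0$. For a feedback $\kappa=(\kappa_1,\kappa_2)$ with $d+\kappa_1>0$ away from the origin, put

$$\omega(x)=d+\kappa_1(x),\qquad C(x)=\frac{\kappa_2(x)}{\omega(x)\,x}.$$

Solving (8) with a constant input gives

$$F_T(x)=G_{C(x)}\big(\omega(x)T\big)\,x,\qquad G_c(s):=c+(1-c)e^{\lambda s}. \tag{9}$$

Under continuous feedback,

$$\tfrac{d}{dt}|x|^2=2\omega(x)\operatorname{Re}\big[\lambda(1-C(x))\big]\,|x|^2. \tag{10}$$

The curve $G_c$ is a spiral from $1$ to $c$. We choose it so that it enters the unit disc and afterwards touches the unit circle exactly once. The choice is suggested by the Tait–Kneser theorem, by which a spiral of increasing curvature stays inside its osculating circles.

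**Lemma 7.** There is $\xi_0>0$ such that for each $\xi\in(0,\xi_0)$ there are $c\in\mathbb C$ and $\sigma>0$ with the following properties.

(a) $|c|<1$, $\operatorname{Re}[\lambda(1-c)]<0$, $G_c(\sigma)=e^{i\xi}$, and $|G_c(s)|<1$ for all $s\in(0,\infty)\setminus\{\sigma\}$.

(b) Define $c_s$ by $G_{c_s}(s)=e^{i\xi}$, and put $g(s)=G_{c_s}'(s)e^{-i\xi}$. As $s\downarrow\sigma$, we have $c_s\to c$, and $\operatorname{Re}g(s)$ tends to zero through negative values.

*Proof.* Given in Appendix B.

For $\chi\in[0,1]$ we have $G_{\chi c}(s)=(1-\chi)e^{\lambda s}+\chi G_c(s)$. Hence, for $s>0$,

$$|G_{\chi c}(s)|\le1,\quad\text{with equality if and only if }\chi=1\text{ and }s=\sigma. \tag{11}$$

The norm of the state thus drops unless the next input arrives exactly after the time $\sigma/\omega(x)$, in which case the state can be rotated by $\xi$. The values of $\omega$ along an orbit of this rotation store a dropout pattern.

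**Proposition 8.** Let $(b^j,K_j)$, $j\in J\subseteq\mathbb N$, be periodic sequences of positive integers together with compact subsets of $(0,\infty)$. For the plant (8) with $d=1$ there is a smooth feedback that yields a loop with the following properties.

(a) For $j\in J$ and $h'\in K_j$, the period $h'$ and the gap sequence $b^j$ produce a nonzero periodic solution.

(b) For every $\eta$, we have $h\notin S_\eta$ if and only if $(h'/h)\,b^j\in X_\eta$ for some $j\in J$ and $h'\in K_j$.

(c) If $J$ is finite, Assumption 4 holds with $\epsilon>0$, $W=|e|$ and a quadratic $V$.

*Proof.* Given in Appendix B.

## 4. Stability Results

### 4.1 Separation of Two Constraints

The first result uses only polynomial feedback and persists under perturbation of the coefficients. Let $\mathcal P_p$ be the finite-dimensional space of feedbacks in which $\kappa_1$ and $\kappa_2$ are homogeneous polynomials in $(\operatorname{Re}x,\operatorname{Im}x)$ of degrees $2p$ and $2p+1$.

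**Theorem 9.** Let $v$ be a word forbidden by $\eta$, and let $p$ be sufficiently large. Let $b$ be the $p$-periodic sequence whose period is $v$ followed by ones. There are a nonempty open set $\mathcal U\subset\mathcal P_p$ and $\delta>0$ such that the following holds for the plant (8), every $\kappa\in\mathcal U$ and every $d\ge0$.

(a) The continuous-time system is globally asymptotically stable with Lyapunov function $|x|^2$. It is globally exponentially stable if $d>0$.

(b) $S_\eta=(0,\infty)$.

(c) For every $h>0$ with $dh<\delta$, the gap sequence $b$ produces a nonzero, locally exponentially attracting periodic solution.

If $\eta'\not\preceq\eta$, then $v$ and $p$ can be chosen so that $b\in X_{\eta'}$. In that case $h^*(\eta')=0$ for all $d\ge0$, and $S_{\eta'}=\emptyset$ for $d=0$.

*Proof.* Given in Appendix C.

**Remark 10.** The instance in the introduction is $\eta=\binom{17}{20}$ and $\eta'=\binom{m-4}{m}$ with $m=10^6$ and $d=0$. The periodic solution has amplitude of order $h^{-1/(2p)}$, so Theorem 9 is consistent with semiglobal emulation results.

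### 4.2 All Possible Stability Sets

If $j\eta'\preceq\eta$, then every solution with period $jh$ under $\eta'$ is also a solution with period $h$ under $\eta$. Apart from a topological restriction, this is the only relation between finitely many stability sets.

**Theorem 11.** Let $\mathcal F$ be a finite set of constraints, and let $R_\eta\subseteq(0,\infty)$ for $\eta\in\mathcal F$. A loop with $S_\eta=R_\eta$ for all $\eta\in\mathcal F$ exists if and only if

(i) every $R_\eta$ is a $G_\delta$ set, and

(ii) $jR_\eta\subseteq R_{\eta'}$ whenever $\eta,\eta'\in\mathcal F$ and $j\eta'\preceq\eta$.

The loop can be taken to be (8) with $d=1$ and a smooth feedback. If all sets $(0,\infty)\setminus R_\eta$ are compact, it can also be taken to satisfy Assumption 4 with $\epsilon>0$.

*Proof.* Given in Appendix D.

For example, $\binom{17}{20}$ and $\binom{34}{40}$ allow the same loss rate. Nevertheless, any two $G_\delta$ sets, the second contained in the first, are their stability sets for some planar loop.

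The constructions also show what the existing method misses.

**Corollary 12.** Let $\eta=\binom nm$ with $2\le n<m$. Each of the following holds for some planar loop with $S_\eta=(0,\infty)$.

(a) The loop is polynomial, $S_{\bar\eta}=\emptyset$, and no rate certificate for $(h,\eta)$ exists for any $h>0$.

(b) The loop is smooth, and no walk certificate for $(h,\eta)$ exists for any $h>0$ and any $c_{\rm walk}$.

(c) The loop is smooth, satisfies Assumption 4 with $\epsilon>0$, and has $h^*(\bar\eta)\le1$.

*Proof.* Given in Appendix D.

By (a), sharper estimates of the rates $\rho_l$ cannot make the method necessary. By (b), neither can exact evaluation of $V$ along whole walks. By (c) and (7), the theorem of Hertneck et al. (2020) can lose an infinite factor in the sampling period even under its own assumptions. Lyapunov functions that depend on the node of the graph are not excluded by (b).

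### 4.3 Plants with One State

Two states are necessary for these effects.

**Theorem 13.** For every constraint $\eta$ and every loop with $n_x=1$,

$$S_{\bar\eta}=\frac1{w+1}S_{\binom11},\qquad h^*(\bar\eta)\le h^*(\eta)\le\frac{w+1}{q}\,h^*(\bar\eta). \tag{12}$$

For every $\eta$, the factor $(w+1)/q$ is best possible, even among smooth scalar loops that satisfy Assumption 4 with $\epsilon>0$.

*Proof.* Given in Appendix E.

Thus the limit (7) on the existing theorem is also the true limit for scalar plants.

## 5. Example

Hertneck et al. (2020) consider the following system, taken from Nešić et al. (2009):

$$\dot x=x^2-x^3+u,\qquad\kappa(x)=-2x,\qquad\eta=\binom{17}{20}. \tag{13}$$

Using $W=|e|$, they certify $h=0.195$, compared with $0.125$ for the maximum number of dropouts approach.

**Proposition 14.** Consider (13).

(a) With $W=|e|$, condition (6) forces $h<\pi/16\approx0.1963$ for every choice of $V$, $H$ and the parameters.

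(b) $h^*(\bar\eta)=1/4$.

(c) $0.72\le h^*(\eta)\le0.91$, and $0.91\notin S_\eta$.

*Proof.* Given in Appendix F.

The published value is therefore within one percent of the best that the theorem can give with this $W$. It is still below the exact limit of the maximum number of dropouts description. The true gain of the WHRT description lies between $2.88$ and $3.64$, and Theorem 13 allows at most $4$ for any scalar loop.

## 6. Conclusion

We have determined how much a WHRT description can add to a bound on consecutive dropouts when global stability is required. With one state, the supremum of the gain is $(w+1)/q$. With two states, the stability sets of finitely many constraints are arbitrary $G_\delta$ sets, subject only to inclusions between the allowed arrival patterns, and walk certificates can miss stability at every period. The planar loops were built for this purpose and have three real inputs. For the example (13), the exact threshold has only been bracketed.

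## Appendix A

**Proof of Lemma 3.** (a) Gaps are bounded and every violation occurs in a finite window, so $X_\eta$ is compact. Turning a loss into a success preserves every constraint. Applying this to all transmissions before $\tau_1$ gives shift invariance. Applying it to all transmissions after an admissible word shows that this word, surrounded by successes, satisfies $\eta$. In the stated concatenation, each window contains losses from at most one word, and hence satisfies $\eta$.

(b) Since $b$ has an entry 1, the multiplier must be some $j\in\mathbb N$. Periodicity and shift invariance then give $jb\in X_\eta$. For $\binom nm$, (2) yields $b\in X_\eta$. For $\left\langle{n\atop m}\right\rangle$ with $n\ge2$, consecutive successes must occur, so $j=1$ and again $b\in X_\eta$. Finally, $\left\langle{1\atop m}\right\rangle=\binom1m$. In every case, shift invariance makes all words in $b$ admissible, a contradiction.

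(c) For $\binom nm$, this follows from (2). For $\left\langle{n\atop m}\right\rangle$ with $n\ge2$, any $m$ consecutive gaps cover a full window, so one of them equals 1. ∎

**Proof of Lemma 6.** (a) Necessity is clear. For sufficiency, note that there are finitely many admissible words of each length, that solutions depend continuously on $x_0$, and that the origin is an equilibrium. Over any fixed number of gaps, solutions are therefore uniformly bounded for bounded $x_0$ and uniformly small for small $x_0$. Apply this to the first $N$ gaps and to each later gap separately. We obtain uniform stability, boundedness and attractivity, which together are equivalent to a $\mathcal{KL}$ bound.

(b) Let $0<r<R$, with $r$ so small that the maps $F_{lh}$ preserve the ball of radius $r$. The open sets

$$\{(x_0,\ell):|x_N|<|x_0|-1/k\},\qquad N,k\in\mathbb N,$$

cover the compact set $\{r\le|x_0|\le R\}\times X_\eta$. Take a finite subcover. From any point of the annulus, the norm then drops by a fixed amount within a bounded number of gaps. By shift invariance this can be repeated. Hence $x_z$ enters the ball of radius $r$ within a bounded number of gaps and remains there. Now apply (a). ∎

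## Appendix B

**Proof of Lemma 7.** (a) Put $\psi(s)=i(e^{\lambda s}-1)/\lambda$, which vanishes only at $s=0$. The identity $2/(e^y-1)=\coth(y/2)-1$ gives

$$B(s):=-2\operatorname{Re}\frac1{\psi(s)}=1+\frac{\sinh s-\sin s}{\cosh s-\cos s},\qquad B'(s)=\frac{2(1-\cosh s\cos s)}{(\cosh s-\cos s)^2}.$$

Thus $B(s)\to1$ as $s\to0$, $B>1$ on $(0,\infty)$, and $B(\infty)=2$. Since $\cosh s\cos s=1-s^4/6+O(s^8)$, we have $B'(s)>0$ for small $s\ne0$.

For small $\sigma>0$, let $a=B(-\sigma)\in(0,1)$ and $\Gamma=1+a\psi$. Then

$$|\Gamma(s)|^2-1=a|\psi(s)|^2\big(a-B(s)\big).$$

Hence $|\Gamma(-\sigma)|=|\Gamma(0)|=1$, while $|\Gamma(s)|<1$ for all other $s\in(-\sigma,\infty]$. The derivative of $|\Gamma|^2$ at $-\sigma$ is $-a|\psi(-\sigma)|^2B'(-\sigma)<0$.

The function $\Gamma(s-\sigma)/\Gamma(-\sigma)$ is affine in $e^{\lambda s}$ and equals 1 at $s=0$. It is therefore $G_c$ with $c=\Gamma(\infty)/\Gamma(-\sigma)$. The derivative of $|G_c|^2$ at zero is $2\operatorname{Re}[\lambda(1-c)]$. This proves (a), with $\xi$ defined by

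$$e^{-i\xi}=\Gamma(-\sigma)=1-i\sigma+O(\sigma^2).$$

The angle $\xi=\sigma+O(\sigma^2)$ is continuous in $\sigma$, so it takes all small positive values.

(b) We have $c_s=(e^{i\xi}-e^{\lambda s})/(1-e^{\lambda s})$, which is continuous in $s$ and equals $c$ at $\sigma$. From $G_c'=\lambda(G_c-c)$ we obtain

$$g(s)=\frac{\lambda(e^{-i\xi}-1)}{e^{-\lambda s}-1}=ia\,\frac{\psi(-\sigma)}{\psi(-s)}.$$

Thus $g(\sigma)=ia$ and $g'(\sigma)=a/\psi(\sigma)$. It follows that $\operatorname{Re}g(\sigma)=0$ and $\operatorname{Re}g'(\sigma)=-aB(\sigma)/2<0$. ∎

**Proof of Proposition 8.** Choose a period $p_j$ of $b^j$ so large that $\xi_j=2\pi/p_j<\xi_0$, and take $(c^{j},\sigma_j)$ from Lemma 7. Let $A_j=\{j<|x|<j+1\}$, and let $h_j:(j,j+1)\to(0,\infty)$ be a smooth diffeomorphism. The set

$$Z_j=\{re^{ik\xi_j}:h_j(r)\in K_j,\ 0\le k<p_j\}$$

is a compact subset of $A_j$ that lies on finitely many rays.

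Every closed set is the zero set of a smooth nonnegative function. We can therefore choose a smooth $\chi_j:\mathbb C\to[0,1]$, compactly supported in $A_j$, that equals 1 exactly on $Z_j$. Using cutoff functions around the rays, choose a smooth $\omega>0$ that differs from 1 only on a compact subset of each $A_j$, $j\in J$, and satisfies

$$\omega(re^{ik\xi_j})=\frac{\sigma_j}{b^j_k\,h_j(r)}\quad\text{on }Z_j.$$

Set $C=\sum_j\chi_jc^j$, $\kappa_1=\omega-1$ and $\kappa_2(x)=\omega(x)C(x)x$. By (10) and Lemma 7(a), $|x|^2$ is a strict Lyapunov function under continuous feedback, so this is a loop.

(a) Start at $x_0=r$ with $h_j(r)=h'$. By (9), $x_z=re^{iz\xi_j}$, which is periodic.

(b) The "if" part follows from (a). Conversely, let $h\notin S_\eta$. By (11), $|x_z|$ never increases. Lemma 6(b) then provides $x_0\ne0$ and $\ell\in X_\eta$ for which $|x_z|=r$ is constant. The equality case of (11) gives $j$ and $k$ with

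$$x_z=re^{i(k+z)\xi_j}\in Z_j,\qquad hl_z=h_j(r)\,b^j_{k+z}\qquad\text{for all }z.$$

Periodicity and shift invariance yield $(h_j(r)/h)\,b^j\in X_\eta$, where $h_j(r)\in K_j$.

(c) If $J$ is finite, then $\kappa$ has compact support. Hence $f(\cdot,0)$ is globally Lipschitz, and $\omega$ is bounded above and away from zero. The identity $f(x,e)=f(x+e,0)-\lambda\omega(x+e)e$ and (10) give (5). ∎

## Appendix C

**Proof of Theorem 9.** We first construct one feedback, then prove stability for all feedbacks near it, and finally find attracting periodic solutions within that neighborhood.

*Step 1: a reference feedback.* Let $p$ exceed the length of $v$ and satisfy $\xi:=\pi/p<\xi_0$. Take $(c,\sigma)$ from Lemma 7. Write $x=re^{i\theta}$ and $\theta_k=k\xi$. Using Fejér's interpolation kernel $\Phi(\theta)=\big(\sin p\theta/(p\sin\theta)\big)^2$, define

$$P(x)=r^{2p}\sum_{k=0}^{p-1}\frac{\Phi(\theta-\theta_k)}{b_k},\qquad Q(x)=r^{2p}\sin^2p\theta.$$

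Both are nonnegative homogeneous polynomials of degree $2p$, because $\operatorname{Im}(x^p)/\operatorname{Im}x$ is a polynomial of degree $p-1$. The polynomial $Q$ vanishes exactly on the rays $\theta=\theta_k$. On these rays,

$$P=r^{2p}/b_k,\qquad\partial_\theta P=\partial_\theta Q=0. \tag{14}$$

In particular, $P+Q>0$ away from the origin. Let $\kappa^0=(P+Q,\ cPx)\in\mathcal P_p$.

*Step 2: estimates near $\kappa^0$.* The set $\{C:|C|<1,\ \operatorname{Re}[\lambda(1-C)]<0\}$ is open and convex, and it contains $0$ and $c$. Choose within it a compact convex neighborhood $D$ of the segment $[0,c]$.

For $\kappa$ near $\kappa^0$, the ratio $\kappa_1(x)/|x|^{2p}$ has uniform positive lower and upper bounds, and $\kappa_2(x)/(\kappa_1(x)x)\in D$. The number $C(x)$ is the latter quotient multiplied by $\kappa_1(x)/\omega(x)\in(0,1]$. For all $d\ge0$ and $x\ne0$, it follows that

$$C(x)\in D,\qquad|C(x)|\le\kappa_1(x)/\omega(x). \tag{15}$$

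Now (10) gives $\frac{d}{dt}|x|^2\le-\alpha(d+|x|^{2p})|x|^2$ for some $\alpha>0$, which proves (a).

The new state $h^{1/(2p)}x$ and the new time $t/h$ turn the parameters $(h,d)$ into $(1,dh)$ and leave $\kappa$ unchanged. It therefore suffices to prove (b) and (c) for $h=1$.

By compactness of $D$, there are $0<s_-<s_+$ such that $|G_C(s)|<1$ for all $C\in D$ and all positive $s\notin[s_-,s_+]$. Moreover, $|G_C(s)|\le e^{-s}+2|C|$. If $|F_l(x)|\ge|x|>0$ for some $l\le w+1$, then (9) and (15) give

$$\frac{s_-}{w+1}\le\omega(x)\le s_+,\qquad\frac{\kappa_1(x)}{\omega(x)}\ge\frac{1-e^{-s_-}}2.$$

So there is a compact annulus $A$, not containing the origin and common to all $\kappa$ near $\kappa^0$, such that for $x\ne0$ and $l\le w+1$,

$$|F_l(x)|<|x|\quad\text{unless }(x,d)\in A\times[0,s_+]. \tag{16}$$

*Step 3: stability under $\eta$.* For $\kappa^0$ we have $C=\chi c$ with $\chi=P/(d+P+Q)$. By (11), $|x_z|$ never increases. Suppose that it is constant and equal to $r>0$. Then $d=0$, $Q(x_z)=0$, $l_zP(x_z)=\sigma$ and $x_{z+1}=e^{i\xi}x_z$ for all $z$. By (14),

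$$l_z=\sigma r^{-2p}\,b_{k+z}$$

for some fixed $k$. Lemma 3(b) excludes this for $\ell\in X_\eta$.

Consequently, each $(x_0,\ell,d)$ in the compact set $A\times X_\eta\times[0,s_+]$ has an $N$ with $|x_N|<|x_0|$. For fixed $N$, this inequality is an open condition on $(x_0,\ell,d,\kappa)$. A finite subcover yields an open neighborhood $\mathcal U_0$ of $\kappa^0$ on which every such triple still has an $N$. Together with (16) and Lemma 6(b), this proves (b) on $\mathcal U_0$.

*Step 4: the periodic solution.* Take $s>\sigma$ close to $\sigma$ and a small $\mu>0$. With $c_s$ from Lemma 7(b), put

$$\kappa^1=\Big(P+Q,\ \big(c_sP+\mu\zeta\operatorname{Im}(x^{2p})\big)x\Big),\qquad\zeta=\frac{-ie^{i\xi}}{1-e^{\lambda s}}.$$

Then $\kappa^1\in\mathcal U_0$. Let $d=0$ and $x_k=s^{1/(2p)}e^{i\theta_k}$. At these points, $b_k\omega=s$ and $C=c_s$, so $F_{b_k}(x_k)=x_{k+1}$. This solution closes after $2p$ gaps.

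In the coordinates $(\ln r,\theta)$, the map $F_{b_k}$ adds the real and imaginary parts of $\ln G_C(b_k\omega)$. At $x_k$, homogeneity and (14) give

$$\partial_{\ln r}(b_k\omega)=2ps,\qquad\partial_\theta\omega=0,\qquad\partial_{\ln r}C=0,\qquad\partial_\theta C=2p\mu\zeta b_k.$$

Also $\partial_C\ln G_C(s)=(1-e^{\lambda s})e^{-i\xi}$ at $C=c_s$. The Jacobian is therefore

$$\begin{pmatrix}1+2ps\operatorname{Re}g(s)&0\\ 2ps\operatorname{Im}g(s)&1-2p\mu b_k\end{pmatrix}.$$

By Lemma 7(b), both diagonal entries lie in $(0,1)$ when $s-\sigma$ and $\mu$ are small. The return map over $2p$ gaps thus has a nonzero fixed point with both eigenvalues in $(0,1)$.

By the implicit function theorem, an exponentially attracting nonzero fixed point persists for all $\kappa$ in an open neighborhood $\mathcal U\subseteq\mathcal U_0$ of $\kappa^1$ and all $d\in[0,\delta)$, for some $\delta>0$. This proves (c).

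Finally, let $\ell\in X_{\eta'}\setminus X_\eta$. Since $X_\eta$ is closed, some prefix $v$ of $\ell$ is forbidden by $\eta$. For large $p$, Lemma 3(a) gives $b\in X_{\eta'}$. ∎

## Appendix D

**Proof of Theorem 11.** *Necessity.* Condition (ii) was explained before the theorem. For (i), let $O_k$, $k\in\mathbb N$, be the set of all $h$ for which some $N\in\mathbb N$ has the following property: every solution with $|x_0|\le k$ and $\ell\in X_\eta$ exists on $[0,\tau_{2N}]$ and satisfies $|x_z|<1/k$ for $N\le z\le2N$.

This property involves finitely many words and a compact set of initial states. By continuous dependence, $O_k$ is open. Clearly $S_\eta\subseteq O_k$.

If $h\in O_k$, restart the solution at $x_N,x_{2N},\dots$. It then exists for all time and satisfies $|x_z|<1/k$ for all $z\ge N$. Lemma 6(a) gives $S_\eta=\bigcap_kO_k$.

*Sufficiency.* For each $\eta'\in\mathcal F$ we choose a periodic sequence $b(\eta')\in X_{\eta'}$ with an entry 1 such that

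$$j\,b(\eta')\in X_\eta\ \Longrightarrow\ j\eta'\preceq\eta\qquad(j\in\mathbb N,\ \eta\in\mathcal F). \tag{17}$$

Gaps in $X_\eta$ are bounded, so only finitely many pairs $(j,\eta)$ matter. For each such pair with $j\eta'\not\preceq\eta$, there is a word $v$ admissible for $\eta'$ such that $jv$ is forbidden by $\eta$. Concatenate these words, each followed by enough ones, and repeat periodically. If there are no such pairs, use the constant sequence 1. Lemma 3(a) gives both $b(\eta')\in X_{\eta'}$ and (17).

By (i), each set $(0,\infty)\setminus R_{\eta'}$ is a countable union of compact sets $K$. Apply Proposition 8 to all the pairs $(b(\eta'),K)$. Then $h\notin S_\eta$ if and only if

$$(h'/h)\,b(\eta')\in X_\eta\quad\text{for some }\eta'\in\mathcal F\text{ and }h'\notin R_{\eta'}. \tag{18}$$

If $h\notin R_\eta$, then (18) holds with $\eta'=\eta$ and $h'=h$. Conversely, suppose that (18) holds. Since $b(\eta')$ has an entry 1, $j=h'/h$ is an integer. By (17), $j\eta'\preceq\eta$. Since $jh\notin R_{\eta'}$, condition (ii) gives $h\notin R_\eta$.

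Thus $S_\eta=R_\eta$. The last claim follows from Proposition 8(c). ∎

**Proof of Corollary 12.** By (2), the word $v=(w+1,w+1)$ is forbidden, because $2(w+1)+(n-2)>m$.

(a) Apply Theorem 9 with this $v$, with $d=0$ and with $p\ge2n$. Since $b\in X_{\bar\eta}$, we have $S_{\bar\eta}=\emptyset$.

Suppose that a rate certificate exists. Each element of $X_\eta$ splits into blocks, of which there are finitely many, so the product of the rates along it tends to zero. Applying this to the constant sequence 1 and to the repetition of $(w+1,1^{n-1})$ gives $\rho_1<1$ and $\rho_{w+1}\rho_1^{n-1}<1$. Hence $\rho_{w+1}^2\rho_1^{p-2}<1$, which contradicts the nonzero periodic solution under $b$.

(b) For $k\in\mathbb N$, let $b^{(k)}$ repeat the concatenation of the three words

$$(1^{k-1},w+1),\qquad(w+1,1^{\max\{k-w-1,0\}}),\qquad1^k.$$

Each is a block for $c_{\rm walk}=k$, and $b^{(k)}$ contains $v$ and an entry 1. Apply Proposition 8 to the pairs $(b^{(k)},[1/j,j])$ with $k,j\in\mathbb N$. Lemma 3(b) gives $S_\eta=(0,\infty)$. For every $h$ and every $c_{\rm walk}$, however, a finite concatenation of blocks returns some nonzero state to itself. No function can decrease strictly along each of these blocks.

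(c) Apply Proposition 8 to the single pair $(b,\{1\})$, where $b$ repeats $(w+1,w+1,1)$. Then $S_\eta=(0,\infty)$ by Lemma 3(b), and $1\notin S_{\bar\eta}$. ∎

## Appendix E

**Proof of Theorem 13.** *The bounds.* Let $T\in S_{\binom11}$ and $h=T/(w+1)$. We show that $h\in S_{\bar\eta}$.

Stability under continuous feedback gives $xf_p(x,\kappa(x))<0$ for $x\ne0$. Nonconstant solutions of a scalar autonomous equation are strictly monotone. Hence, for $0<t\le T$,

$$F_T(x)\le F_t(x)<x\quad(x>0),\qquad x<F_t(x)\le F_T(x)\quad(x<0). \tag{19}$$

Given $R>0$, let $I_0$ be the closure of $\bigcup_{k\ge0}F_T^k([-R,R])$. It is a compact interval that contains $0$ and is invariant under $F_T$. By (19), it is invariant under every $F_t$ with $t\le T$. The sets

$$I_{k+1}=\bigcup_{l=1}^{w+1}F_{lh}(I_k)$$

therefore form a decreasing sequence of compact intervals containing $0$. Let $I$ be their intersection. By compactness, $I\subseteq\bigcup_lF_{lh}(I)$.

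Suppose that $a=\max I>0$, and write $a=F_{lh}(y)$ with $y\in I$. By (19), $y<0$, and then $F_T(y)\ge a$. The same argument applies to $\min I$. Since $F_T(I)$ is an interval containing $0$, it contains $I$.

Thus $F_T^k(I)\supseteq I$ for all $k$, and stability at the period $T$ forces $I=\{0\}$. Lemma 6(a) gives $h\in S_{\bar\eta}$.

The constant sequences $w+1$ and $q$ show that $(w+1)S_{\bar\eta}\subseteq S_{\binom11}$ and $qS_\eta\subseteq S_{\binom11}$. Together with $S_{\bar\eta}\subseteq S_\eta$, this proves (12).

*Sharpness.* Fix $\delta\in(0,1)$. Put $\alpha=2^{-m}$, and choose $M$ with $e^{-M/(w+1)}\le\alpha$. Choose a smooth $\varphi\ge0$, supported in $(-2,2)$, such that $My+\varphi(y)>0$ on $[-1,1]$ and

$$\int_{-\alpha}^1\frac{dy}{My+\varphi(y)}=1-\delta,\qquad\int_{-1}^{-\alpha}\frac{dy}{My+\varphi(y)}=\delta.$$

This is possible because the denominator can be made arbitrarily large on $[0,1]$ and can take any positive values on $[-1,0)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero near $0$ and one for $|u|\ge1$. Define

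$$f_p(x,u)=-Mx-\chi(u)\,u\,\varphi(x/u),\qquad\kappa(x)=x,$$

where the second term is zero at $u=0$. This plant is smooth and globally Lipschitz, and (5) holds.

During a gap, $y=x/x_z$ solves $\dot y=-My-\chi(x_z)\varphi(y)$ with $y(0)=1$. Let $y_1$ be the solution for $\chi=1$. By comparison,

$$-2<y_1(t)\le y(t)\le e^{-Mt}.$$

The function $y_1$ is decreasing, with $y_1(1-\delta)=-\alpha$ and $y_1(1)=-1$. Every gap of duration below 1 is thus a contraction toward the origin, while $F_1(x)=-x$ for $|x|\ge1$. Hence $h^*(\bar\eta)=1/(w+1)$.

Now let $1/(w+1)\le h\le(1-\delta)/q$. A gap $l\le q$ multiplies $|x|$ by at most $\alpha$, and any other gap by at most 2. By Lemma 3(c), any $m$ consecutive gaps multiply $|x|$ by at most $2^{m-1}\alpha=1/2$. So $h^*(\eta)\ge(1-\delta)/q$, and $\delta$ is arbitrary. ∎

## Appendix F

**Proof of Proposition 14.** Let $E(x)=x^2-x^3/3+x^4/4$, which is half the Lyapunov function used in Hertneck et al. (2020). Then $f(x,e)=-E'(x)-2e$.

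(a) Letting $e\to0$ from both sides in (3) gives $H\ge|E'|$. Choosing $e=-V'/\gamma^2$ in (4) then gives, almost everywhere,

$$\gamma^{-2}(V')^2-V'E'+(E')^2\le-\epsilon V.$$

If $\gamma<2$, the left side is a positive definite form in $(V',E')$, so $(V')^2+(E')^2\le KV$ for some constant $K$. The first term makes $\sqrt V$ globally Lipschitz, so that $V=O(x^2)$. This contradicts $(E')^2\sim x^6$ as $|x|\to\infty$.

Thus $\gamma\ge2$ for every parameter set. Condition (6) with $l=4$ yields $4h<\pi/(2\gamma_4)\le\pi/4$.

(b) The cubic term ensures that solutions exist for all time. Since $2-x+x^2\ge7/4$, elementary quadratic estimates give

$$E\ge\tfrac89x^2,\qquad(E')^2\ge\tfrac74x^2(2-x+x^2)\ge2E. \tag{20}$$

During a gap, $\dot e=-\dot x$ and hence $\frac d{dt}(E-e^2)=-\dot x^2$. Let the gap have duration $T$, and let subscripts $0$ and $T$ denote its two ends. Then, using the Cauchy–Schwarz inequality,

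$$E_T-E_0=e_T^2-\mathcal I,\qquad\mathcal I:=\int_0^T\dot x^2\,dt\ge e_T^2/T. \tag{21}$$

Let $T\le1$. If $x$ does not reach zero, then $e$ and $E'(x)$ have the same sign, and $\dot E\le-(E')^2\le-2E$. If $x$ does reach zero, the identity in (21) at that instant shows $\mathcal I\ge E_0$. In that case $E_T-E_0\le-(1-T)\mathcal I\le-(1-T)E_0$. In both cases,

$$E_T\le\max\{T,e^{-2T}\}\,E_0. \tag{22}$$

So $(0,1)\subseteq S_{\binom11}$. Since $F_T'(0)=1-2T$, no $T>1$ lies in $S_{\binom11}$. Theorem 13 gives $h^*(\bar\eta)=1/4$.

(c) For $1\le T<9$, (20) and (21) give

$$E_T-E_0\le\Big(1-\frac1T\Big)e_T^2\le\frac98\Big(1-\frac1T\Big)\big(\sqrt{E_T}+\sqrt{E_0}\big)^2.$$

Dividing by $\sqrt{E_T}+\sqrt{E_0}$ and rearranging yields

$$\sqrt{E_T}\le\frac{17T-9}{9-T}\sqrt{E_0}. \tag{23}$$

By (b), it remains to treat $1/4\le h\le0.72$. By (22), a gap $l=1$ multiplies $\sqrt E$ by at most $\sqrt{0.72}$. The factor in (23) increases with $T$. At $T=1.44$, $2.16$ and $2.88$ it is below $2.05$, $4.06$ and $6.53$, respectively. Together with (22), this shows that a gap $l\in\{2,3,4\}$ multiplies $\sqrt E$ by at most $2.05^{\,l-1}$.

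By (2), any 17 consecutive gaps satisfy $\sum(l_z-1)\le3$ and contain at least 14 ones. They multiply $\sqrt E$ by at most

$$0.72^7\cdot2.05^3<0.87.$$

Lemma 6(a) gives $(0,0.72]\subseteq S_\eta$.

Finally, the repetition of $(2,2,2,1^{14})$ lies in $X_\eta$. At $h=0.91$, the derivative of its return map at the origin has modulus $2.64^3\cdot0.82^{14}>1.14$. Hence $0.91\notin S_\eta$. ∎
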